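\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{sketch}[1][Proof sketch]{\begin{proof}[#1]\itshape}{\end{proof}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ball}{\mathbb{B}}
\DeclareMathOperator{\tr}{tr}

\title{A Fixed-Point Proof of Differential Privacy for\\ Gradient Descent on Perturbed Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Objective perturbation obtains privacy by tilting a regularized empirical risk with a single random vector. Watkins and Arora showed that for generalized linear models the tilted objective need not be minimized exactly: past an explicit threshold, the $N$-th gradient-descent iterate is differentially private with no further noise. We give a short proof of their theorem, with the same hypotheses, threshold, and privacy profile. The proof treats the final gradient residual as a function of the perturbation. On the relevant ball this function is a contraction. One application of Banach's fixed-point theorem then shows both that an output determines its perturbation and that a neighboring dataset can produce the same output. This replaces the negative-definiteness and path-lifting arguments of the original proof. The leading terms of the two Jacobian determinants are compared in one line, by monotonicity of eigenvalues.
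\end{abstract}

\section{Introduction}\label{sec:intro}

Objective perturbation trains a private model by minimizing $F_S(w)+\langle z,w\rangle$, where $F_S$ is a regularized empirical risk and $z$ is random \citep{chaudhuri2008,chaudhuri2011}. Its analysis rests on one identity. A point $w$ is the minimizer precisely when
\begin{equation}\label{eq:exact}
    z=-\nabla F_S(w).
\end{equation}
Each dataset thus reaches each output from exactly one perturbation, and the output laws of two datasets can be compared by a change of variables.

A numerical solver does not satisfy \eqref{eq:exact} exactly. \citet{watkins2026} proved that, for generalized linear models (GLMs), the $N$-th iterate $\M_S(z)$ of gradient descent is private nonetheless. Much of their proof builds a substitute for \eqref{eq:exact}. They show that $\M_S$ is injective by proving that the symmetric part of its Jacobian is negative definite. They show that a neighboring dataset reaches the same output by lifting a path through the inverse map and controlling its speed.

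Is a substitute needed, or can \eqref{eq:exact} itself be repaired? Consider the gradient residual
\[
    \xi_S(z):=\nabla F_S\bigl(\M_S(z)\bigr)+z .
\]
The iterate is the exact minimizer for the perturbation $z-\xi_S(z)$. Since strong convexity makes $\nabla F_S$ injective,
\begin{equation}\label{eq:fixed}
    \M_S(z)=w\qquad\Longleftrightarrow\qquad z=\xi_S(z)-\nabla F_S(w).
\end{equation}
We show that $\xi_S$ is a contraction on a ball holding most of the Gaussian mass. The equation on the right is then solved, uniquely, by Banach's theorem, and the classical argument can proceed.

\paragraph{Contributions.}
\begin{itemize}
    \item \textbf{A short proof of the full privacy theorem} (Theorem~\ref{thm:dp}). We reprove Theorem~4.1 of \citet{watkins2026} with every constant unchanged. The only results used without proof are the textbook facts in Appendix~\ref{app:external}.
    \item \textbf{Inversion by a fixed point} (Lemma~\ref{lem:residual} and Corollary~\ref{cor:inverse}). One estimate along one trajectory gives the injectivity of $\M_S$ together with an explicit set contained in its image. Trajectories of different datasets are never compared.
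    \item \textbf{A determinant comparison by monotonicity} (Lemma~\ref{lem:det}). The function $a(h)=1-(1-\eta h)^N$ increases while $a(h)/h$ decreases. These two facts reduce the leading Jacobian ratio to the rank-one determinant identity.
\end{itemize}

Section~\ref{sec:related} records the ideas we borrow, and Section~\ref{sec:setup} fixes the setting. The results are stated and outlined in Section~\ref{sec:results}, and Section~\ref{sec:discussion} sets the two proofs side by side. Appendices~\ref{app:residual} and~\ref{app:privacy} contain the full argument.

\section{Related work}\label{sec:related}

Our proof draws on four sources.

\paragraph{Objective perturbation.}
The change of variables based on \eqref{eq:exact}, and the use of low-rank Hessian updates within it, go back to \citet{chaudhuri2011}. \citet{kifer2012} treated Gaussian noise. \citet{redberg2023} handled the dependence between the noise and the minimizer by bounding the privacy loss of a GLM with a folded Gaussian, as we do. For inexact solutions, \citet{iyengar2019} obtain privacy by adding a second noise vector to the output.

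\paragraph{The finite iterate.}
The theorem is due to \citet{watkins2026}, and theirs is the only earlier proof we know. We keep several of their ideas: the reduction to the feature span, the nuclear-norm Lipschitz bound on the Hessian, the use of the Hessian at the released point as a reference, the comparison of both Hessians with that of the shared samples, and the linearized integration that produces $\mathcal Q_1$. They also bound the \emph{size} of the residual (their Lemma~C.1), in order to compare two preimages whose existence is proved by other means. We bound its \emph{derivative} and use it to construct the preimages. Every borrowed step is proved again below.

\paragraph{Derivatives of gradient descent.}
\citet[Proposition~5]{ablin2020} show that if the iterates converge at rate $\rho^N$, their Jacobian with respect to a parameter converges at rate $N\rho^{N-1}$. Lemma~\ref{lem:residual} ends with the same scalar recursion as their proof, and it is the counterpart for the residual of Proposition~A.11 in \citet{watkins2026}. Its leading term $(1-\eta h)^N$ is the usual residual polynomial of gradient descent; see, for example, \citet{scieur2022}.

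\paragraph{Perturbations of the identity.}
Reading a computed answer as the exact answer to a nearby problem is backward error analysis \citep{wilkinson1963}. Inverting the identity minus a contraction is the standard route to the inverse function theorem \citep[Theorem~9.24]{rudin1976}. \citet{behrmann2019} use the same device to compute densities for invertible residual networks.

\section{Setup}\label{sec:setup}

\subsection{Notation and assumptions}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, $\ball_s$ for the open ball of radius $s$ about the origin, and $Df$ for the Jacobian of a map $f$. A dataset $S$ consists of $n$ pairs $(x_i,y_i)$ with $x_i\in\R^d$. For $\mu>0$ and a loss $\ell(t,y)$ of class $C^2$ in $t$, its objective is
\[
    F_S(w)=\frac1n\sum_{i=1}^n\ell(\langle x_i,w\rangle,y_i)+\frac\mu2\|w\|^2 .
\]
A \emph{neighbor} $S'$ of $S$ has one pair replaced, say $(x_n,y_n)$ by $(x_n',y_n')$. The hypotheses are those of \citet{watkins2026}.

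\begin{assumption}[Features]\label{ass:features}
All feature vectors have norm at most $\zeta$.
\end{assumption}
\begin{assumption}[Loss derivatives]\label{ass:loss}
The bounds $|\ell'|\le L_1$ and $0\le\ell''\le L_2$ hold everywhere.
\end{assumption}
\begin{assumption}[Lipschitz curvature]\label{ass:lip}
For each $y$, the function $\ell''(\cdot,y)$ is $L_3$-Lipschitz.
\end{assumption}

Fix $L\ge\mu+L_2\zeta^2$ and $M\ge L_3\zeta^3$, and put $G:=2L_1\zeta/n$ and $d_\star:=\min\{d,n+1\}$. As in the original statement, $M$ and $G$ are positive. Differentiating $F_S$ gives
\begin{equation}\label{eq:regularity}
    \|\nabla F_S(0)\|\le L_1\zeta,\qquad
    \mu I\preceq\nabla^2F_S(w)\preceq LI,\qquad
    \|\nabla^2F_S(w)-\nabla^2F_S(v)\|_*\le M\|w-v\| .
\end{equation}
The last bound holds because the difference is an average of matrices $c_ix_ix_i^\top$ with $|c_i|\le L_3\zeta\|w-v\|$ and $\|x_ix_i^\top\|_*\le\zeta^2$.

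\subsection{The mechanism}

Let $0<\eta\le1/L$ with $\eta\mu<1$, and set $\rho:=1-\eta\mu\in(0,1)$. Then $\|I-\eta H\|\le\rho$ whenever $\mu I\preceq H\preceq LI$. Gradient descent with perturbation $z$ is
\begin{equation}\label{eq:gd}
    w_0=0,\qquad \xi_k:=\nabla F_S(w_k)+z,\qquad w_{k+1}=w_k-\eta\,\xi_k .
\end{equation}
The release is $\M_S(z):=w_N$ and the residual is $\xi_S(z)=\xi_N$. Both are $C^1$ in $z$. With $Z\sim\mathcal N(0,\sigma^2I_d)$ and $\sigma>0$, the mechanism is \emph{$(\epsilon,\delta)$-differentially private} when
\[
    \Pr[\M_S(Z)\in\mathcal O]-e^\epsilon\Pr[\M_{S'}(Z)\in\mathcal O]\le\delta
\]
for all neighbors $S,S'$ and all Borel sets $\mathcal O$.

\section{Main results}\label{sec:results}

The privacy theorem comes first, followed by the three statements from which it is assembled.

\subsection{Privacy}

For a standard Gaussian $W$, let $\mathcal Q_1(t):=\int_t^\infty\Pr(W>s)\,ds$.

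\begin{theorem}[{\citealp[Theorem~4.1]{watkins2026}}]\label{thm:dp}
In the setting of Section~\ref{sec:setup}, take any $u\ge0$ and define
\[
    r_u:=\sigma\bigl(\sqrt{d_\star}+u\bigr),\qquad
    r':=r_u+\frac{2LG}{\mu},\qquad
    \bar R:=\frac{r'+L_1\zeta}{\mu},\qquad
    m:=\min\Bigl\{1,\frac{MG}{L}\Bigr\}.
\]
Assume that
\begin{equation}\label{eq:threshold}
    N\ge\frac{2}{\eta\mu}\log\max\Bigl\{\frac{2\mu\bar R\,r'}{G\sigma},\ \frac{8LM\bar R}{e\rho\mu^2m},\ 4\Bigr\},
\end{equation}
and let
\begin{equation}\label{eq:eps0}
    \epsilon_0:=\frac G\sigma\rho^{N/2}+\frac{G^2}{2\sigma^2}\bigl(1+\rho^{N/2}\bigr)^2
    +\log\Bigl(1+\frac{L_2\zeta^2}{n\mu}\Bigr)+m\,\frac{e\eta\mu}{2}N\rho^{N/2}.
\end{equation}
Then for each $\epsilon\ge\epsilon_0$ the release $\M_S(Z)$ is $(\epsilon,\delta(\epsilon))$-differentially private, with
\[
    \delta(\epsilon)=e^{-u^2/2}+\frac{2G}{\sigma}\,\mathcal Q_1\Bigl(\frac\sigma G(\epsilon-\epsilon_0)\Bigr).
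\]
\end{theorem}

This is the original statement with its abbreviations $B=1/\mu$, $\Delta_H=2L_2\zeta^2$, and $\tau^\star$ written out.

\begin{sketch}
Given $z\in\ball_{r_u}$, we solve \eqref{eq:fixed} under $S'$ to find $z'$ with the same output. Subtracting the two instances of \eqref{eq:fixed} shows that $z'-z$ is the gradient difference of the datasets, up to two residuals. This bounds the ratio of Gaussian densities, and Lemma~\ref{lem:det} bounds the ratio of Jacobians. We finish with the change of variables $z\mapsto z'$.
\end{sketch}

\subsection{The residual is a contraction}

For a quadratic objective with Hessian $H$, the derivative of the residual is $(I-\eta H)^N$. The next lemma says that this remains nearly true for a GLM.

\begin{lemma}[Residual estimate]\label{lem:residual}
Let $N\ge1$ and $\|z\|\le r'$, and let $H=\nabla^2F_S(\M_S(z))$. Then
\[
    \|\xi_S(z)\|\le\Delta:=\mu\bar R\rho^N,\qquad
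    \bigl\|D\xi_S(z)-(I-\eta H)^N\bigr\|_*\le\theta:=\eta M\bar R\,N\rho^{N-1}.
\]
\end{lemma}

\begin{corollary}[Inversion]\label{cor:inverse}
Under \eqref{eq:threshold}, $\M_S$ is a $C^1$-diffeomorphism from $\ball_{r'}$ onto an open set. This set contains every $w$ with $\|\nabla F_S(w)\|<r'-\Delta$.
\end{corollary}

\begin{sketch}
Each step multiplies $D\xi_k$ by a matrix of norm at most $\rho$ and adds a term proportional to the change in the Hessian, which is $O(\rho^k)$. This gives the lemma. The threshold forces $\|D\xi_S\|\le\rho^N+\theta\le1/2$, so Banach's theorem applies to \eqref{eq:fixed}.
\end{sketch}

\subsection{The Jacobian ratio}

\begin{lemma}[Determinants at a shared output]\label{lem:det}
Under \eqref{eq:threshold}, if $z,z'\in\ball_{r'}$ and $\M_S(z)=\M_{S'}(z')$, then
\[
    \log\frac{|\det D\M_{S'}(z')|}{|\det D\M_S(z)|}\le\log\Bigl(1+\frac{L_2\zeta^2}{n\mu}\Bigr)+4\theta .
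\]
\end{lemma}

\begin{sketch}
Up to a factor $e^{\pm2\theta}$, each determinant has absolute value $\det a(H)/\det H$, where $a(h)=1-(1-\eta h)^N$. Removing a sample can only raise this quotient. Inserting a sample can only raise its numerator, and multiplies its denominator by at most $1+L_2\zeta^2/(n\mu)$.
\end{sketch}

\section{Discussion}\label{sec:discussion}

\subsection{Two proofs of the privacy theorem}

The table lists the steps at which the proofs differ. Statement numbers refer to \citet{watkins2026}.

\begin{center}
\small
\begin{tabular}{p{0.2\textwidth}p{0.43\textwidth}p{0.26\textwidth}}
\toprule
& \textbf{Watkins and Arora} & \textbf{This proof}\\
\midrule
Trajectory & comparison of two runs, including runs on different datasets (A.3, A.6, A.7) & decay of $\xi_k$ along one run\\[3pt]
Injectivity & spectral floor of a frozen-Hessian model, transferred to the symmetric part of the Jacobian (A.9, A.12, A.13) & uniqueness of the fixed point in \eqref{eq:fixed}\\[3pt]
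Preimage under $S'$ & enlarged domain, path lifting, and a connectedness argument (C.11, C.13) & existence of the fixed point in \eqref{eq:fixed}\\[3pt]
Leading determinant & logarithmic derivative of a polynomial and a trace integral for matrix functions (C.5, C.6, E.9) & monotonicity of eigenvalues, in \eqref{eq:chain}\\
\bottomrule
\end{tabular}
\end{center}

Both proofs need one perturbation estimate for a derivative along the trajectory. Making it for the residual places the relevant Jacobian near the identity, whatever the condition number. That is why inversion takes no further work. Our subject is the privacy theorem alone; we do not revisit the utility bounds of that paper or its finer auxiliary certificates.

\subsection{The role of gradient descent}

Apart from the reduction to the feature span, the update rule enters only through Lemma~\ref{lem:residual}. We keep the term $(I-\eta H)^N$ there in order to match \eqref{eq:eps0} exactly. Its nuclear norm can be as large as $d_\star\rho^N$ on the feature span. Absorbing it into $\theta$ would let us take $a\equiv1$ in Lemma~\ref{lem:det}, but would add a term of that order to $\epsilon_0$.

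\appendix

\section{The residual is a contraction}\label{app:residual}

A single dataset is fixed throughout this appendix.

\subsection{The trajectory}

\begin{proof}[Proof of Lemma~\ref{lem:residual}]
Write $H_k:=\nabla^2F_S(w_k)$ and $A_k:=I-\eta H_k$, so that $\|A_k\|\le\rho$.

\emph{The residual.} Let $\bar H_k$ be the mean of $\nabla^2F_S$ over the segment from $w_k$ to $w_{k+1}$. Then
\[
    \xi_{k+1}=\xi_k+\bar H_k(w_{k+1}-w_k)=(I-\eta\bar H_k)\,\xi_k .
\]
Since $\|\xi_0\|\le L_1\zeta+r'=\mu\bar R$, we get $\|\xi_k\|\le\mu\bar R\rho^k$. At $k=N$ this is the first claim. Step $k$ has length $\eta\|\xi_k\|$, so \eqref{eq:regularity} and a geometric sum give
\begin{equation}\label{eq:drift}
    \|H_{k+1}-H_k\|_*\le\eta\mu M\bar R\rho^k,\qquad
    \|H_N-H_{k+1}\|_*\le M\bar R\rho^k\qquad(0\le k<N).
\end{equation}

\emph{Its derivative.} Let $J_k:=Dw_k$ and $E_k:=D\xi_k=I+H_kJ_k$. By \eqref{eq:gd}, $J_0=0$ and $J_{k+1}=J_k-\eta E_k=A_kJ_k-\eta I$. Hence $\|J_k\|\le\eta\sum_{j<k}\rho^j=(1-\rho^k)/\mu$, and
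\[
    E_{k+1}=I+H_{k+1}(J_k-\eta E_k)=A_{k+1}E_k+(H_{k+1}-H_k)J_k .
\]
The difference $K_k:=E_k-(A_N)^k$ therefore satisfies $K_0=0$ and
\[
    K_{k+1}=A_{k+1}K_k+\eta(H_N-H_{k+1})(A_N)^k+(H_{k+1}-H_k)J_k .
\]
By \eqref{eq:drift}, the last two terms have nuclear norms at most $\eta M\bar R\rho^k\cdot\rho^k$ and $\eta M\bar R\rho^k(1-\rho^k)$. Thus $\|K_{k+1}\|_*\le\rho\|K_k\|_*+\eta M\bar R\rho^k$, and induction gives $\|K_N\|_*\le\eta M\bar RN\rho^{N-1}$.
\end{proof}

\subsection{The iteration threshold}

We use \eqref{eq:threshold} only through the following four inequalities:
\begin{equation}\label{eq:small}
    2\Delta\le G\rho^{N/2},\qquad
    2r_u\Delta\le G\sigma\rho^{N/2},\qquad
    4\theta\le m\,\frac{e\eta\mu}{2}N\rho^{N/2},\qquad
    \rho^N+\theta\le\frac12 .
\end{equation}
To check them, put $s:=\eta\mu N/2$. Then $\rho^{N/2}\le e^{-s}$, and $e^{-s}$ is at most the reciprocal of each entry of the maximum in \eqref{eq:threshold}. The first entry gives $2\Delta=2\mu\bar R\rho^N\le(G\sigma/r')\rho^{N/2}$. As $r'\ge r_u\ge\sigma$, this yields the first two inequalities. The second entry gives
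\[
    4\theta\le4\eta M\bar RN\rho^{N/2-1}\cdot\frac{e\rho\mu^2m}{8LM\bar R}
    =\frac\mu L\,m\,e\,s\,\rho^{N/2}\le m\,e\,s\,\rho^{N/2},
\]
which is the third. It follows that $4\theta\le se^{1-s}\le1$. The last entry gives $\rho^N\le1/16$, and the fourth inequality follows.

\subsection{Inversion}

\begin{proof}[Proof of Corollary~\ref{cor:inverse}]
On the closed ball $\overline\ball_{r'}$, Lemma~\ref{lem:residual} and \eqref{eq:small} give $\|\xi_S\|\le\Delta$ and $\|D\xi_S\|\le\rho^N+\theta\le1/2$. For each $w$, the map
\[
    z\longmapsto\xi_S(z)-\nabla F_S(w)
\]
is therefore $\frac12$-Lipschitz on that ball. By \eqref{eq:fixed}, its fixed points are the solutions of $\M_S(z)=w$. There is at most one, so $\M_S$ is injective on the ball. If $\|\nabla F_S(w)\|<r'-\Delta$, the map sends $\overline\ball_{r'}$ into $\ball_{r'}$, and Banach's theorem provides a fixed point in $\ball_{r'}$.

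Differentiating the definition of $\xi_S$ gives
\begin{equation}\label{eq:jacobian}
    D\M_S(z)=-H^{-1}\bigl(I-D\xi_S(z)\bigr),\qquad H=\nabla^2F_S(\M_S(z)).
\end{equation}
This matrix is invertible because $\|D\xi_S\|\le1/2$. The inverse function theorem completes the proof.
\end{proof}

\section{Privacy}\label{app:privacy}

\subsection{The Jacobian ratio}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Let $H$ and $H'$ be the Hessians of $F_S$ and $F_{S'}$ at the shared output, and let $a(h):=1-(1-\eta h)^N$.

\emph{The error term.} By Lemma~\ref{lem:residual}, $I-D\xi_S(z)=a(H)-K$ with $\|K\|_*\le\theta$. For $0\le s\le1$, the matrix $a(H)-sK$ is within $\rho^N+\theta\le1/2$ of $I$ in operator norm. Its determinant is therefore positive and its inverse has norm at most $2$, so
\[
    \Bigl|\frac{d}{ds}\log\det\bigl(a(H)-sK\bigr)\Bigr|=\bigl|\tr\bigl[(a(H)-sK)^{-1}K\bigr]\bigr|\le2\theta .
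\]
By \eqref{eq:jacobian}, $|\det D\M_S(z)|$ is within a factor $e^{2\theta}$ of $\det a(H)/\det H$. The same holds for $S'$, $z'$, and $H'$.

\emph{The leading term.} Let $H_{\mathrm c}\succeq\mu I$ be the part of the Hessian contributed by the regularizer and the $n-1$ common samples. Then $H_{\mathrm c}\preceq H'$, and $H=H_{\mathrm c}+vv^\top$ with $\|v\|^2\le L_2\zeta^2/n$. All three matrices have spectrum in $[\mu,L]$. On that interval $0\le1-\eta h<1$, so $a(h)$ is positive and nondecreasing, while $a(h)/h=\eta\sum_{j<N}(1-\eta h)^j$ is nonincreasing. The ordered eigenvalues of $H'$ and of $H$ are at least those of $H_{\mathrm c}$. Hence
\begin{equation}\label{eq:chain}
    \frac{\det a(H')}{\det H'}\le\frac{\det a(H_{\mathrm c})}{\det H_{\mathrm c}}\le\frac{\det a(H)}{\det H_{\mathrm c}}
    =\bigl(1+v^\top H_{\mathrm c}^{-1}v\bigr)\frac{\det a(H)}{\det H}.
\end{equation}
Since $v^\top H_{\mathrm c}^{-1}v\le L_2\zeta^2/(n\mu)$, the lemma follows.
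\end{proof}

\subsection{The privacy guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
Fix an ordered pair of neighbors $S,S'$.

\emph{Reduction to $d=d_\star$.} Choose a subspace $\mathcal C$ of dimension $d_\star$ containing $x_1,\dots,x_n,x_n'$. The gradient of each loss term lies in $\mathcal C$ and depends only on the $\mathcal C$-component of $w$. The $\mathcal C$-component of the release is therefore the same mechanism, run inside $\mathcal C$ on $Z_{\mathcal C}$. The orthogonal component is $-\mu^{-1}(1-\rho^N)Z_{\mathcal C^\perp}$ under both datasets. Since $Z_{\mathcal C^\perp}$ is independent of $Z_{\mathcal C}$, conditioning on it reduces the privacy inequality to the one inside $\mathcal C$, where all constants are the same. So we may assume $d=d_\star$, and then $\Pr[Z\notin\ball_{r_u}]\le e^{-u^2/2}$.

\emph{Matching the output.} Let $z\in\ball_{r_u}$ and $w:=\M_S(z)$, and put
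\begin{equation}\label{eq:g}
    g:=\nabla F_S(w)-\nabla F_{S'}(w)=\frac1n\Bigl[\ell'(\langle x_n,w\rangle,y_n)\,x_n-\ell'(\langle x_n',w\rangle,y_n')\,x_n'\Bigr].
\end{equation}
We have $\|g\|\le G$, $2\Delta\le G$, and $r'\ge r_u+2G$. Therefore
\[
    \|\nabla F_{S'}(w)\|=\|\xi_S(z)-z-g\|<\Delta+r_u+G\le r'-\Delta .
\]
By Corollary~\ref{cor:inverse}, there is a unique $z'=\Phi(z)\in\ball_{r'}$ with $\M_{S'}(z')=w$, and $\Phi=\M_{S'}^{-1}\circ\M_S$ is a $C^1$-diffeomorphism from $\ball_{r_u}$ onto its image.

\emph{The privacy loss.} Let $p$ be the density of $Z$. For $z\in\ball_{r_u}$, define
\[
    \Lambda(z):=\log\frac{p(z)}{p(\Phi(z))\,|\det D\Phi(z)|}
    =\frac{\|z'\|^2-\|z\|^2}{2\sigma^2}+\log\frac{|\det D\M_{S'}(z')|}{|\det D\M_S(z)|}.
\]
Applying \eqref{eq:fixed} to both datasets gives $z'-z=g+\xi_{S'}(z')-\xi_S(z)$. Each residual has norm at most $\Delta$, so
\[
    \|z'\|^2-\|z\|^2=2\langle z,z'-z\rangle+\|z'-z\|^2\le2\langle z,g\rangle+4r_u\Delta+(G+2\Delta)^2 .
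\]
Together with Lemma~\ref{lem:det}, this yields
\[
    \Lambda(z)\le\frac{\langle z,g\rangle}{\sigma^2}+\frac{2r_u\Delta}{\sigma^2}+\frac{(G+2\Delta)^2}{2\sigma^2}+\log\Bigl(1+\frac{L_2\zeta^2}{n\mu}\Bigr)+4\theta .
\]
By \eqref{eq:small}, the last four terms are bounded, in order, by the four terms of \eqref{eq:eps0}. Set $U(z):=\langle z,x_n\rangle/(\sigma\zeta)$ and $U'(z):=\langle z,x_n'\rangle/(\sigma\zeta)$. Using \eqref{eq:g} and $|\ell'|\le L_1$ for the first term, we obtain
\begin{equation}\label{eq:loss}
    \Lambda\le\epsilon_0+\frac{G}{2\sigma}\bigl(|U|+|U'|\bigr)\qquad\text{on }\ball_{r_u}.
\end{equation}

\emph{Integration.} Let $\mathcal O$ be a Borel set and $\Omega:=\ball_{r_u}\cap\M_S^{-1}(\mathcal O)$. Then
\[
    \Pr[\M_S(Z)\in\mathcal O]\le e^{-u^2/2}+\int_\Omega p,\qquad
    \Pr[\M_{S'}(Z)\in\mathcal O]\ge\int_{\Phi(\Omega)}p=\int_\Omega e^{-\Lambda}p .
\]
The second bound holds because $\M_{S'}$ maps $\Phi(\Omega)$ into $\mathcal O$. Put $t:=\sigma(\epsilon-\epsilon_0)/G\ge0$. From $1-e^{-x}\le x$ and \eqref{eq:loss},
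\[
    1-e^{\epsilon-\Lambda}\le\Lambda-\epsilon\le\frac{G}{2\sigma}\Bigl[(|U|-t)_++(|U'|-t)_+\Bigr]\qquad\text{on }\Omega .
\]
The variable $U(Z)$ is a centered Gaussian of variance at most one, so
\[
    \mathbb E\,(|U(Z)|-t)_+=\int_t^\infty\Pr\bigl(|U(Z)|>s\bigr)\,ds\le2\mathcal Q_1(t),
\]
and likewise for $U'(Z)$. We conclude that
\[
    \Pr[\M_S(Z)\in\mathcal O]-e^\epsilon\Pr[\M_{S'}(Z)\in\mathcal O]
    \le e^{-u^2/2}+\int_\Omega\bigl(1-e^{\epsilon-\Lambda}\bigr)p
    \le e^{-u^2/2}+\frac{2G}{\sigma}\mathcal Q_1(t). \qedhere
\]
\end{proof}

\section{External results}\label{app:external}

The proofs rely on the following standard facts.

\paragraph{Analysis.}
A contraction of a nonempty complete metric space into itself has exactly one fixed point. An injective $C^1$ map from an open subset of $\R^d$ to $\R^d$ with everywhere invertible Jacobian is a $C^1$-diffeomorphism onto an open set \citep[Theorems~9.23 and~9.24]{rudin1976}. For such a map $\Phi$, a Borel subset $\Omega$ of its domain, and a measurable $p\ge0$, one has $\int_{\Phi(\Omega)}p=\int_\Omega(p\circ\Phi)\,|\det D\Phi|$ \citep[Theorem~2.47]{folland1999}.

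\paragraph{Gaussian concentration.}
If $Z\sim\mathcal N(0,\sigma^2I_d)$ and $u\ge0$, then $\Pr[\|Z\|\ge\sigma(\sqrt d+u)]\le e^{-u^2/2}$ \citep[Theorem~2.26 and Example~2.28]{wainwright2019}.

\paragraph{Matrices.}
These facts can be found in \citet{horn2013}.
\begin{itemize}
    \item If $X\preceq Y$ are symmetric, the $i$-th smallest eigenvalue of $X$ is at most that of $Y$, for every $i$.
    \item If $X$ is invertible, then $\det(X+vv^\top)=(1+v^\top X^{-1}v)\det X$.
    \item Along a $C^1$ path of matrices with positive determinant, $\frac{d}{ds}\log\det X_s=\tr(X_s^{-1}\dot X_s)$.
    \item For square matrices, $\|X\|$ and $|\tr X|$ are at most $\|X\|_*$, and $\|XY\|_*$ and $\|YX\|_*$ are at most $\|X\|\,\|Y\|_*$.
\end{itemize}

\end{document}
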